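\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newcommand{\real}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\begin{document}
\sloppy

\title{Top Feasible-Arm Subset Identification by Successive Deactivation:
Optimal with Limited Budget, Costly with Fixed Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Successive accept-or-reject and racing algorithms play all active arms equally often and never return to a deactivated arm. We determine what this design costs. For identifying the top $m$ feasible arms out of $K$ with a limited budget, we give an algorithm of this kind whose finite-time error exponent no adaptive algorithm can improve on all instances by more than an absolute constant factor. For fixed confidence, we find the exact asymptotic number of plays that the design requires of each arm, in a general identification problem. The worst-case loss against adaptive sampling is at most a factor of two for the top $m$ arms, but exceeds $K/2$ for the top $m$ feasible arms.
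\end{abstract}

\section{Introduction}

We study the task of finding the $m$ best feasible arms among the $K$ arms of a constrained multi-armed bandit (CMAB). A play of an arm returns a sample reward and a sample cost, and the arm is feasible if its cost mean is at most a given threshold. Chang~\cite{chang} adapted ``successive accept or reject (SAR)" of Bubeck \emph{et al.}~\cite{bubeck} to this task and bounded the error probability of the resulting algorithm, CSAR, in terms of the smallest gap of the instance. Two questions were left open there: which convergence rate is optimal, and whether it helps to sample the active arms unequally.

Both questions concern a design that SAR and CSAR share with successive rejects~\cite{audibert} and with racing algorithms~\cite{paulson}~\cite{evendar}. We call it \emph{successive deactivation}: the active arms are played equally often, and a deactivated arm is never played again. We determine the cost of this design. The answer depends on whether the budget or the confidence is fixed.

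For a budget $H$, we give a parameter-free deactivation algorithm, ``depth-based accept or reject (DAR)," whose error probability is at most
\[
4K^2\exp\Bigl(-\frac{H-K}{18L\Lambda}\Bigr).
\]
The complexity $\Lambda$ depends only on how far each arm \emph{alone} must move to change the answer, and $L=O(\log H\log K)$ is explicit. For every $m<K$ and $H\geq K^{12}$, a lower bound for all adaptive algorithms matches this exponent, including $L$, up to an absolute constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Moreover, $\Lambda$ can be $2m$ times smaller than the complexity $T^*$ that governs both fixed-confidence algorithms and the best static allocation.

For a confidence $1-\delta$, we treat a general identification problem, with Gaussian samples or with arbitrary distributions on $[0,1]$. Call an arm \emph{pivotal} at an instance if, arbitrarily near that instance, moving this arm alone changes the answer. Let $I_a$ be the Kullback--Leibler divergence from the true instance to the instances at which $a$ is pivotal. Every deactivation algorithm must play $a$ at least $(1-o(1))\ln(1/\delta)/I_a$ times, and one algorithm, ``pivotal race (PR)," attains this for all arms at once (Theorem~\ref{thm:race}). It follows that deactivation loses nothing in determining feasibility and at most a factor of two in selecting the top $m$ arms. When the two tasks are combined, it can lose more than a factor of $K/2$ (Theorem~\ref{thm:compare}).

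Katz-Samuels and Scott~\cite{katz} studied the top feasible arms with fixed confidence. With a limited budget, Faizal and Nair~\cite{faizal} treated $m=1$ and proved a lower bound for two arms, and Mukherjee and Moharir~\cite{mukherjee} treated a grouped variant. Balagopalan \emph{et al.}~\cite{fc2fb} convert fixed-confidence guarantees into limited-budget ones at a logarithmic loss, but a guarantee obtained in this way cannot have complexity below $T^*$. Ranking and selection takes the best static allocation as its target~\cite{glynn}~\cite{hunter}, although its rate cannot be attained on all instances even without a constraint~\cite{degenne}~\cite{goldberger}. Our limited-budget lower bound follows the scheme of Carpentier and Locatelli~\cite{carpentier}; see also~\cite{degenne}.

For fixed confidence, Garivier and Kaufmann~\cite{garivier} found the exact complexity of adaptive best-arm identification. Racing is compared with adaptive sampling through upper bounds and experiments in~\cite{kaufmann}~\cite{garivier}, and Tirinzoni and Degenne~\cite{tirinzoni} add elimination rules to adaptive algorithms. We are not aware of an earlier exact complexity for the class of racing algorithms.

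\section{Successive Deactivation: Algorithms}

\subsection{Preliminaries}

Let $A$ be a set of $K\geq2$ arms and let $1\leq m\leq K$. Arm $a$ has reward mean $\mu(a)$ and cost mean $C(a)$. We write $c(a)=C(a)-\tau$ for the threshold $\tau$, so that $a$ is feasible if $c(a)\leq0$. Each arm has an i.i.d.\ sequence of rewards and an i.i.d.\ sequence of costs. All of these sequences are independent and are drawn in advance, and the $n$th play of an arm reveals its $n$th pair. Thus the mean of the first $n$ samples of an arm is defined whether or not the arm is played $n$ times.

Let $\theta$ be the vector of all the means and $\theta_a$ the part that belongs to arm $a$. For $S\subseteq A$ with $|S|\leq m$, put $u=\min_{a\in S}\mu(a)$ if $|S|=m$, and $u=-\infty$ otherwise. Define
\[
\cD_S=\{\theta \mid c(a)<0\ \text{ for all } a\in S;\quad c(b)>0\text{ or }\mu(b)<u\ \text{ for all } b\notin S\}.
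\]
We assume that $\theta$ lies in one of these disjoint sets, and we call the corresponding $S$ the \emph{answer}. It consists of the top $m$ feasible arms, or of all feasible arms if there are fewer than $m$. The assumption holds, for example, if the reward means are distinct and no cost mean equals $\tau$.

Let $v$ be the largest reward mean of a feasible arm outside $S$, with $v=-\infty$ if there is none. The \emph{single-arm gap} of $a$ is
\[
s(a)=\begin{cases}
\min\{1,\ |c(a)|,\ \mu(a)-v\} & \text{if } a\in S,\\
\min\{1,\ \max\{c(a),\,u-\mu(a)\}\} & \text{otherwise.}
\end{cases}
\]
Apart from the cap at one, this is the sup-norm distance that $\theta_a$ alone must move for $\theta$ to leave $\cD_S$. With the gaps ordered as $s_{(1)}\leq\cdots\leq s_{(K)}$, let
\[
\Lambda=\max_{1\leq i\leq K}\frac{i}{s_{(i)}^2}=\max_{\rho>0}\frac{|\{a\mid s(a)\leq\rho\}|}{\rho^2}.
\]
For Gaussian samples of unit variance, the usual benchmark is instead
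\begin{equation}
\label{tstar}
T^*=\min\Bigl\{\sum_a w_a \Bigm| w\geq0,\ \sum_a w_a\|\lambda_a-\theta_a\|^2\geq2\ \text{ for all }\lambda\notin\cD_S\Bigr\},
\end{equation}
where the norm is Euclidean. It is the coefficient of $\ln(1/\delta)$ in the fixed-confidence lower bound~\cite{garivier}, and $1/T^*$ is the error exponent of the best static allocation~\cite{glynn}. We use these two facts only to interpret our results.

A \emph{deactivation algorithm} starts with all arms active and plays each active arm once per round. After a round it may deactivate any arms permanently, or stop and answer. Its decisions may depend on all past samples and on internal randomization. We write $N_a$ for the total number of plays of $a$, and $\cH_n=\sum_{i=1}^n1/i$.

\subsection{Deactivation by Gaps: Issues}
\label{sec:issues}

Let $m<K$ and let $\epsilon>0$ be small. The following instances, in which each arm is given as a pair $(\mu,c)$, show what the constraint changes.
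\begin{itemize}
\item[E1.] Arms $1,...,m$ are $(0,-1)$, arm $m+1$ is $(0,\epsilon)$, and the others are $(0,1)$.
\item[E2.] Arm $1$ is $(1,-\epsilon)$, arms $2,...,m$ are $(1,-1)$, and the others are $(0,0)$.
\item[E3.] Arms $1,...,m$ are $(\epsilon,-1)$, arm $m+1$ is $(0,\epsilon/\sqrt m)$, and the others are $(0,1)$.
\end{itemize}
In each of them, one arm has gap $\epsilon$ and all the others have gap one.

SAR deactivates the arm with the largest empirical gap. This is safe without a constraint because small errors in the means cause only small errors in the gaps. With a constraint it is unsafe. If the estimates look like E2, arm 1 may in truth be infeasible, and then an arm with empirical gap one may belong to the answer.

Earlier analyses avoid the difficulty by shrinking the gaps. The bound in~\cite{chang} uses the smallest gap for every arm, and the one in~\cite{faizal} caps every gap by the cost margin of the best arm. On E2, either device raises the complexity from $\epsilon^{-2}$ to at least the order of $K\epsilon^{-2}$. We keep the gaps and change the rule. For each arm we count \emph{how many arms would have to have small gaps} for that arm to be misclassified.

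\subsection{Depth-Based Accept or Reject}

Let $H>K$ and $J=\lceil\log_2\sqrt H\rceil+1$. Set
\[
D_i=\max\Bigl\{\Bigl\lceil\frac{i}{J+2}\Bigr\rceil,\Bigl\lceil\frac{i-K+m}{3}\Bigr\rceil\Bigr\},\qquad
L=\sum_{i=1}^K\frac1{D_i},\qquad
n_k=\Bigl\lceil\frac{H-K}{L\,D_{K+1-k}}\Bigr\rceil .
\]
Then $n_1\leq\cdots\leq n_K$ and $\sum_kn_k\leq H$. Splitting the sum for $L$ at $i=K-m$ gives
\begin{equation}
\label{Lbound}
L\leq\sum_{i=1}^{K-m}\frac1{\lceil i/(J+2)\rceil}+3\cH_m\leq\min\{K-m,\ (J+2)\cH_K\}+3\cH_m .
\end{equation}

At phase $k$, the active set $A^k$ has $K+1-k$ arms, and $m_k$ more arms may be accepted. Let $\hat\mu$ and $\hat c$ be the estimates of $\mu$ and $c$ from the first $n_k$ samples. Order $A^k$ by decreasing $\hat\mu$, breaking ties in any way, and let $\sigma(a)$ be the rank of $a$. The \emph{feasible list} consists of the active arms with $\hat c\leq0$, in this order, and $\pi(a)$ is the position of $a$ in it. The \emph{empirical answer} $\hat S^k$ consists of the listed arms with $\pi(a)\leq m_k$.

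The \emph{level} $\ell(a)$ is the smallest $j\in\{0,...,J-2\}$ with $|\hat c(a)|\leq2^j/\sqrt H$, and is $J-1$ if there is no such $j$. An active arm $b$ \emph{covers} $a$ if
\[
\ell(b)\leq\ell(a)\quad\text{and}\quad\sigma(b)\leq\max\{\sigma(a),m_k\}.
\]
Let $\kappa_1(a)$ be the number of arms that cover $a$, including $a$ itself. (Dominance counts of this kind define the ``skyband" in databases~\cite{papadias}.) Let
\[
\kappa_2(a)=\begin{cases}
m_k+1-\pi(a) & \text{if $a$ is listed and } \pi(a)\leq m_k,\\
\pi(a)-m_k & \text{if $a$ is listed and } \pi(a)>m_k,\\
\infty & \text{if $a$ is not listed.}
\end{cases}
\]
The \emph{depth} of $a$ is $\kappa(a)=\min\{\kappa_1(a),\kappa_2(a)\}$.

\medskip
\noindent\textbf{Depth-Based Accept or Reject (DAR) Algorithm}
\begin{itemize}
\item[1.] \textbf{Initialization:} Set $T=\emptyset$, $A^1=A$, $m_1=m$, and $k=1$.
\item[2.] \textbf{Loop while $k\leq K$ and $m_k\geq1$}
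\begin{itemize}
\item[2.1] Play each $a\in A^k$ until it has $n_k$ samples.
\item[2.2] \textbf{Deactivation:} Let $d_k$ be any arm of largest depth and $A^{k+1}=A^k\setminus\{d_k\}$.
\item[2.3] \textbf{Accept or Reject:} If $d_k\in\hat S^k$, add $d_k$ to $T$. Set $m_{k+1}=m-|T|$ and $k\leftarrow k+1$.
\end{itemize}
\item[3.] \textbf{Output:} Return $T$.
\end{itemize}

\subsection{Pivotal Race}

For fixed confidence we allow a general problem. Each arm has one or more independent scalar outputs, $p$ in total, so that $p=2K$ in a CMAB. An instance is a vector $\nu=(\nu_1,...,\nu_p)$ of laws with mean vector $\theta\in\Theta$. In the \emph{Gaussian model}, the laws are normal with unit variance and $\Theta=\real^p$. In the \emph{bounded model}, they are arbitrary laws on $[0,1]$, as in~\cite{chang}, and $\Theta=(0,1)^p$.

An \emph{identification problem} is a finite family of disjoint open regions $\cD_i\subseteq\Theta$, one for each answer, whose union $\cD$ has a complement of Lebesgue measure zero. As in~\cite{degenne}, each region is required to be the interior of its closure in $\Theta$. The sets $\cD_S$ qualify (take $0<\tau<1$ in the bounded model), because a defining condition that holds only with equality can be strictly violated by an arbitrarily small change. We define $T^*$ by~(\ref{tstar}) with the region that contains $\theta$. An algorithm is \emph{$\delta$-correct} if, on every instance with $\theta\in\cD$, it stops with the right answer with probability at least $1-\delta$.

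Arm $a$ is \emph{pivotal} at $\lambda\in\Theta$ if every neighborhood of $\lambda$ contains two points of $\cD$ that differ only in arm $a$ and have different answers. The set $\cP_a$ of such $\lambda$ is closed in $\Theta$ and disjoint from $\cD$. We assume that it is nonempty, since otherwise $a$ can be ignored. Let
\[
\psi(\nu_j,x)=\inf\{\mathrm{KL}(\nu_j,\nu')\mid\nu'\text{ is a law of the model with mean }x\},
\]
\[
I(\nu,\lambda)=\sum_{j=1}^p\psi(\nu_j,\lambda_j),\qquad I_a(\nu)=\inf_{\lambda\in\cP_a}I(\nu,\lambda).
\]
In the Gaussian model, $I_a(\nu)$ is half of the squared distance from $\theta$ to $\cP_a$. Let
\[
\beta_n=(1+1/n)\bigl(\ln(1/\delta)+(p+2)\ln(n+1)\bigr).
\]
Below, $\hat\nu_j$ is the empirical law of all samples of output $j$ seen so far. In the Gaussian model we replace it by the unit-variance normal law with the same mean.

\medskip
\noindent\textbf{Pivotal Race (PR) Algorithm}
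\begin{itemize}
\item[1.] \textbf{Initialization:} Make every arm active and set $n=1$.
\item[2.] \textbf{Loop while some arm is active}
\begin{itemize}
\item[2.1] Play each active arm once and update $\hat\nu$ and its mean vector $\hat\theta$.
\item[2.2] \textbf{Deactivation:} If $\hat\theta\in\Theta$, deactivate every active $a$ with $nI_a(\hat\nu)>\beta_n$.
\item[2.3] Set $n\leftarrow n+1$.
\end{itemize}
\item[3.] \textbf{Output:} Return the answer of $\hat\theta$ (any answer if $\hat\theta\notin\cD$).
\end{itemize}
\medskip

We remark that step 2.2 gives weight $n$ to every arm, including those that were deactivated with far fewer samples. The proof shows why this is valid.

\section{Performance Analysis}

We begin with the limited budget. The first theorem covers both models, since samples in $[0,1]$ are $1$-sub-Gaussian.

\begin{thm}
\label{thm:upper}
Assume that all samples are $1$-sub-Gaussian. For every $1\leq m\leq K$ and $H>K$, DAR uses at most $H$ plays and
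\[
\Pr(T\neq S)\leq4K^2\exp\Bigl(-\frac{H-K}{18L\Lambda}\Bigr).
\]
\end{thm}

\begin{IEEEproof}
The number of plays is at most $\sum_kn_k\leq H$. Put $r_k=s_{(D_{K+1-k})}/3\leq1/3$. The definitions of $n_k$ and $\Lambda$ give
\begin{equation}
\label{nr}
n_kr_k^2\geq\frac{H-K}{9L\Lambda}.
\end{equation}
If $r_k<1/\sqrt H$ for some $k$, the right side of~(\ref{nr}) is less than one and the claim is trivial. So assume that $r_k\geq1/\sqrt H$ for all $k$.

Let $\xi$ be the event that, for every $k$ and every $a\in A$, both means of the first $n_k$ samples of $a$ are within $r_k$ of their expectations. We show by induction that every decision is correct on $\xi$. Fix a phase $k$ whose predecessors were correct and write $r=r_k$. Then $S^k=S\cap A^k$ has at most $m_k$ arms, and exactly $m_k$ if $u>-\infty$. Every arm of $S^k$ has $\hat\mu\geq u-r$. Call $b$ \emph{hard} if $s(b)<3r$. By the choice of $r$, fewer than $D_{K+1-k}$ arms are hard.

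\textbf{Some arm is deep:} Let $t$ be the largest depth. At most $2t$ arms have $\kappa_2\leq t$. Within a level, each arm is covered by itself and by all arms of smaller rank, so at most $Jt$ arms have $\kappa_1\leq t$. Among the arms with $\sigma\leq m_k$, each is covered by all those of no larger level, so at most $t$ of them have $\kappa_1\leq t$. At most $K-m$ active arms have $\sigma>m_k$, because $|A^k|-m_k$ never increases. Every active arm has depth at most $t$, and hence
\[
K+1-k\leq\min\{(J+2)t,\ 3t+K-m\}.
\]
Therefore $\kappa(d_k)=t\geq D_{K+1-k}$. It remains to show that any arm $a$ in exactly one of $S^k$ and $\hat S^k$ forces at least $\kappa(a)$ arms to be hard.

\textbf{Covering arms are hard:} We claim that
\begin{equation}
\label{cover}
|\hat c(a)|\leq r\ \text{ and }\ \hat\mu(a)\geq u-r\quad\Longrightarrow\quad\text{every arm that covers $a$ is hard.}
\end{equation}
Let $j\geq0$ be the smallest integer with $2^j/\sqrt H\geq r$. Then $2^j/\sqrt H<2r<1$, so $j\leq J-2$ and $\ell(a)\leq j$. If $b$ covers $a$, it follows that $|\hat c(b)|<2r$ and $|c(b)|<3r$. We also have $\hat\mu(b)\geq u-r$. This is clear if $u=-\infty$ or $\sigma(b)\leq\sigma(a)$. Otherwise $\sigma(b)\leq m_k$, and the inequality holds because the $m_k$ arms of $S^k$ satisfy it. Thus $u-\mu(b)\leq2r$, and $s(b)<3r$ whether or not $b\in S$.

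\textbf{Correctness of rejection:} Let $a\in S^k\setminus\hat S^k$. If $a$ is not listed, then $0<\hat c(a)\leq r$, and~(\ref{cover}) gives $\kappa_1(a)$ hard arms. If $a$ is listed, then $\pi(a)>m_k$, and at least $\pi(a)-m_k=\kappa_2(a)$ of the first $\pi(a)$ listed arms are outside $S$. Each such $b$ has $c(b)\leq r$ and $\hat\mu(b)\geq\hat\mu(a)\geq u-r$, so it is hard.

\textbf{Correctness of acceptance:} Let $a\in\hat S^k\setminus S^k$. If $a$ is infeasible and $\hat\mu(a)\geq u-r$, then $-r\leq\hat c(a)\leq0$, and~(\ref{cover}) gives $\kappa_1(a)$ hard arms.

Otherwise, $a$ is feasible or $\hat\mu(a)<u-r$. Either condition implies $u>-\infty$, so $|S^k|=m_k$. At least $m_k+1-\pi(a)=\kappa_2(a)$ arms $b\in S^k$ do not precede $a$ in the feasible list. If such a $b$ is not listed, then $|c(b)|\leq r$ and $b$ is hard. If it is listed after $a$, then $\hat\mu(a)\geq\hat\mu(b)\geq u-r$, so $a$ must be feasible. Then $\mu(b)-v\leq\mu(b)-\mu(a)\leq2r$, and again $b$ is hard.

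Since the depth of $d_k$ exceeds the number of hard arms, $d_k\in\hat S^k$ if and only if $d_k\in S$. This completes the induction. The loop ends when every arm has been decided or $m$ arms have been accepted, so $T=S$ on $\xi$.

\textbf{Probability bound:} The sub-Gaussian tail bound and the union bound give $\Pr(\xi^c)\leq\sum_{k=1}^K4K\exp(-n_kr_k^2/2)$. Now apply~(\ref{nr}).
\end{IEEEproof}

The factor $L$ depends on $H$, which does not happen in SAR. The next theorem shows that it cannot be reduced by any method of sampling. The condition $\Lambda\leq H^{2/3}$ excludes instances that are simply too hard for the budget.

\begin{thm}
\label{thm:lower}
Let $1\leq m<K$, $H\geq K^{12}$, and $\tau=1/2$. For every adaptive algorithm with budget $H$, there is an instance with unit-variance Gaussian samples, means in $[0,1]$, and $\Lambda\leq H^{2/3}$, on which its error probability is at least
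\[
\frac14\exp\Bigl(-\frac{56H}{L\Lambda}\Bigr).
\]
\end{thm}

\begin{IEEEproof}
\textbf{Change of measure:} Consider an instance $\theta$ and a set $B$ of arms. For each $b\in B$, let $\theta^b$ be obtained by moving one mean of $b$ by $x_b$, and suppose that its answer differs from that of $\theta$. Let
\[
W=\sum_{b\in B}\frac1{x_b^2\Lambda(\theta^b)}.
\]
If the algorithm errs on $\theta$ with probability more than $1/2$, we are done. Otherwise, let $e_b$ be its error probability on $\theta^b$. The divergence between the laws of the run under $\theta$ and under $\theta^b$ is $E_\theta[N_b]x_b^2/2$. Apply the data-processing inequality to the event that the answer of $\theta$ is returned. It gives
\[
E_\theta[N_b]x_b^2/2\geq\tfrac12\ln(1/e_b)-\ln2 .
\]
Because $\sum_bE_\theta[N_b]\leq H$, some $b$ has $E_\theta[N_b]x_b^2\leq H/(W\Lambda(\theta^b))$. For this arm, $e_b\geq\frac14\exp(-H/(W\Lambda(\theta^b)))$. It suffices to find such a family with $W\geq L/56$ and with $\Lambda\leq H^{2/3}$ on all of its members. We construct two.

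\textbf{A family that varies the costs:} Let $q=K-m+1$, $G=\min\{q,\lfloor\frac14\log_2H\rfloor\}$, and $z=\lfloor q/G\rfloor$. Give $m-1$ arms the pair $(\mu,c)=(1,-1/2)$. Let $B$ consist of $G$ groups of $z$ further arms. The $i$th arm of group $g$ has
\[
\mu=g/G,\qquad c=\sqrt{i/h_g},\qquad\text{where } h_g=2^{G-g+2}K^3 .
\]
Any remaining arms have $(0,1/2)$. Obtain $\theta^b$ by reversing the sign of $c(b)$, which adds $b$ to the answer.

Let $b$ be the $i$th arm of group $g$. In $\theta^b$ we have $u=g/G$ and $v=-\infty$. The arms in groups $g'\geq g$ have $s=|c|$, and all other arms have $s\geq1/K$. For $\rho<1/K$, at most $\sum_{g'\geq g}h_{g'}\rho^2\leq2h_g\rho^2$ arms have $s\leq\rho$. For $\rho\geq1/K$, at most $K\leq K^3\rho^2$ arms do. Thus $\Lambda(\theta^b)\leq2h_g$. In the same way $\Lambda(\theta)\leq2h_1$, and $2h_1\leq H^{1/4}K^5\leq H^{2/3}$. Since $x_b^2=4i/h_g$, this family has
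\[
W_1\geq G\cH_z/8 .
\]

\textbf{A family that varies the rewards:} This is a variant of the construction in~\cite{carpentier}. Let $\epsilon=1/(4\sqrt K)$. Take $m+1$ arms with the pairs $(1/2+\epsilon\sqrt i,-1/2)$, $i=0,...,m$, and give the others $(0,1/2)$. For $i\geq1$, obtain $\theta^i$ by lowering the reward mean of arm $i$ to $1/2-\epsilon\sqrt i$, which removes it from the answer.

In all of these instances, arm $j\leq m$ has $s\geq\epsilon\sqrt{\max\{j,1\}}$ and the others have $s\geq1/2$. Hence $\Lambda\leq2/\epsilon^2=32K\leq H^{2/3}$. Since $x_i^2=4\epsilon^2i$, this family has $W_2\geq\cH_m/8$.

\textbf{Comparison with $L$:} If $G=q$, the sum over $i$ in~(\ref{Lbound}) is at most $q=G\cH_z$. Otherwise $G=\lfloor\frac14\log_2H\rfloor\geq3$, so that $2G\leq J+2\leq2G+5\leq4G$ and $\lceil q/(J+2)\rceil\leq z$. The sum is then at most $(J+2)\cH_z\leq4G\cH_z$. In both cases,
\[
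L\leq4G\cH_z+3\cH_m\leq56\max\{W_1,W_2\}.
\]
\end{IEEEproof}

We turn to fixed confidence. Here $\Phi$ is the standard normal distribution function.

\begin{thm}
\label{thm:race}
Consider any identification problem in the Gaussian or the bounded model, any instance $\nu$ with $\theta\in\cD$, and any arm $a$.

(i) For every family of $\delta$-correct deactivation algorithms and every $0<\epsilon<1$,
\[
\lim_{\delta\to0}\Pr\Bigl(N_a\leq(1-\epsilon)\frac{\ln(1/\delta)}{I_a(\nu)}\Bigr)=0 .
\]
In the Gaussian model, $\Pr(N_a\leq n)\leq\Phi\bigl(\sqrt{2nI_a(\nu)}+\Phi^{-1}(2\delta)\bigr)$ for all $n$ and all $\delta<1/2$.

(ii) PR is $\delta$-correct, and under PR, $N_a/\ln(1/\delta)\to1/I_a(\nu)$ in probability as $\delta\to0$.
\end{thm}

\begin{IEEEproof}
\textbf{Properties of $I_a$:} The function $\psi(\nu_j,\cdot)$ is convex and vanishes at the mean of $\nu_j$. In the bounded model it is finite on $(0,1)$, as is seen by mixing $\nu_j$ with a point mass at $0$ or $1$. Hence $I_a$ is finite. It is positive when $\theta\in\cD$, by Pinsker's inequality in the bounded model, because a neighborhood of $\theta$ misses $\cP_a$.

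The function $I_a$ is also lower semicontinuous under weak convergence. This is clear in the Gaussian model. In the bounded model, KL is jointly lower semicontinuous and the laws on $[0,1]$ form a compact set, so $\psi$ is jointly lower semicontinuous. Being also convex, $\psi(\nu_j,\cdot)$ is continuous from $[0,1]$ to $[0,\infty]$. Let $\nu^i\to\nu$ and choose nearly minimizing $\lambda^i\in\cP_a$. Along any subsequence on which $\lambda^i$ has a limit $\lambda\in[0,1]^p$,
\[
\liminf_iI(\nu^i,\lambda^i)\geq I(\nu,\lambda)=\lim_iI(\nu,\lambda^i)\geq I_a(\nu).
\]

\textbf{A pivotal arm is rarely deactivated:} Let $\nu'$ be an instance with mean vector $\lambda\in\cP_a$, and let $F=\{N_a\leq n\}$. We claim that every $\delta$-correct deactivation algorithm satisfies
\begin{equation}
\label{twodelta}
\Pr\nolimits_{\nu'}(F)\leq2\delta .
\end{equation}
Take $\lambda^+,\lambda^-\in\cD$ tending to $\lambda$ that differ only in arm $a$ and have different answers. Modify $\nu'$ into instances $\nu^\pm$ with these means, by shifting the Gaussian laws or by mixing in point masses at $0$ or $1$. Then $\nu^+$ and $\nu^-$ agree outside arm $a$, and both tend to $\nu'$ in total variation.

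Let $O$ be the event that the answer of $\lambda^+$ is returned. The event $F\cap O$ depends on arm $a$ only through its first $n$ samples, however long the other arms are played. Therefore
\[
\Pr\nolimits_{\nu^+}(F)\leq\delta+\Pr\nolimits_{\nu^+}(F\cap O)\leq\delta+\Pr\nolimits_{\nu^-}(F\cap O)+o(1)\leq2\delta+o(1).
\]
Because the active arms are played equally, $F$ depends only on the first $n$ samples of all arms and on the internal randomization. Hence $\Pr_{\nu^+}(F)\to\Pr_{\nu'}(F)$, which proves~(\ref{twodelta}).

\textbf{Lower bound:} Let $Z_n$ be the log-likelihood ratio of $\nu$ to $\nu'$ for the first $n$ samples of all arms. By~(\ref{twodelta}), for every $x$,
\[
\Pr\nolimits_\nu(F)\leq2\delta e^x+\Pr\nolimits_\nu(Z_n>x).
\]
Choose $\nu'$ with $\sum_j\mathrm{KL}(\nu_j,\nu'_j)<I_a(\nu)(1-\epsilon/2)/(1-\epsilon)$. Take $n=\lfloor(1-\epsilon)\ln(1/\delta)/I_a(\nu)\rfloor$ and $x=(1-\epsilon/2)\ln(1/\delta)$. The first term is $2\delta^{\epsilon/2}$, and the second tends to zero by the law of large numbers.

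In the Gaussian model,~(\ref{twodelta}) and the Neyman--Pearson lemma give $\Pr_\nu(F)\leq\Phi(\sqrt n\|\theta-\lambda\|+\Phi^{-1}(2\delta))$. Taking the infimum over $\lambda\in\cP_a$ completes (i).

\textbf{Moving an arm that is not pivotal:} Suppose that $\lambda\in\cD_i$, that $\lambda'\in\Theta$ differs from $\lambda$ only in arm $a$, and that the segment between them misses $\cP_a$. We claim that $\lambda'\in\cD_i$.

The segment has an open neighborhood $U\times V\subseteq\Theta\setminus\cP_a$, where $V$ is a convex set of values of arm $a$ and $U\times\{\lambda_a\}\subseteq\cD_i$. By Fubini's theorem, for almost every $y\in U$ the set $\cD$ is dense in $\{y\}\times V$. Each point of this fiber has a neighborhood in the fiber in which all points of $\cD$ have the same answer. This defines a locally constant function on the connected set $V$, and its value is $i$. Thus $\cD_i$ is dense in $U\times V$. Since $\cD_i$ is the interior of its closure, it contains $U\times V$, and the claim follows.

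\textbf{Concentration:} Let $\bar\nu^n$ be the empirical instance formed from the first $n$ samples of \emph{all} arms. We claim that
\begin{equation}
\label{mgf}
E\Bigl[\exp\Bigl(\frac n{n+1}\,nI(\bar\nu^n,\theta)\Bigr)\Bigr]\leq(n+1)^p .
\end{equation}
In the Gaussian model, $2nI(\bar\nu^n,\theta)$ is chi-squared with $p$ degrees of freedom, and the left side equals $(n+1)^{p/2}$.

In the bounded model we use the duality formula of Honda and Takemura~\cite{honda}: for a law $\eta$ on $[0,1]$ and $0<x<1$,
\[
\psi(\eta,x)=\max_{-1/(1-x)\leq y\leq1/x}E_\eta\bigl[\ln(1+y(X-x))\bigr].
\]
So $\exp(n\psi(\bar\nu^n_j,\theta_j))$ is the maximum over $y$ of $\prod_{t=1}^n(1+y(X_t-\theta_j))$, where $X_t$ are the samples of output $j$. For each $y$ the product has expectation one. Its maximum is at most $n+1$ times its average over the interval, which is the universal-portfolio bound~\cite{cover}. Indeed, after rescaling the interval to $[0,1]$, the product is a nonnegative combination of the functions $y^i(1-y)^{n-i}$. Each of these is at most $1/\binom ni$, which is $n+1$ times its integral. Independence of the outputs now gives~(\ref{mgf}).

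By Markov's inequality, the event $\zeta=\{nI(\bar\nu^n,\theta)\leq\beta_n\text{ for all }n\}$ has probability at least $1-\sum_{n\geq1}\delta/(n+1)^2\geq1-\delta$.

\textbf{Correctness of PR:} Let $\theta'$ be the vector that has the true means on the active arms and the final empirical means on the deactivated arms. We show that on $\zeta$ it always stays in the region of $\theta$. Initially $\theta'=\theta$. Treat the deactivations one at a time, and suppose that $a$ is deactivated in round $n$. The arms already deactivated contribute zero to $I(\hat\nu,\theta')$, so
\[
nI(\hat\nu,\theta')\leq nI(\bar\nu^n,\theta)\leq\beta_n<nI_a(\hat\nu).
\]
Moving arm $a$ of $\theta'$ along the segment to $\hat\theta_a$ does not increase $I(\hat\nu,\cdot)$. The segment therefore misses $\cP_a$, and the move preserves the region. When PR stops, $\theta'=\hat\theta$, so its answer is right.

PR also stops almost surely on $\zeta$. Otherwise the active set is eventually constant, and $\hat\nu$ converges to an instance with mean vector $\theta'\in\cD$. Then $\liminf_nI_a(\hat\nu)>0$ for an active $a$ while $\beta_n/n\to0$, which contradicts step 2.2.

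\textbf{Number of plays of PR:} Use the same sample sequences for all $\delta$, and fix an outcome on which $\bar\nu^n\to\nu$. Let $0<\epsilon<I_a(\nu)$. By lower semicontinuity, there is an $M$ such that $\hat\theta\in\Theta$ and $I_a(\hat\nu)\geq I_a(\nu)-\epsilon$ whenever every arm has at least $M$ samples. For small $\delta$, no arm is deactivated in the first $M$ rounds, because the values $I_b(\bar\nu^n)$ are finite. Hence $N_a$ is at most the first $n>M$ with $n(I_a(\nu)-\epsilon)>\beta_n$. It follows that $\limsup_{\delta\to0}N_a/\ln(1/\delta)\leq1/I_a(\nu)$ almost surely. Together with (i), this proves (ii).
\end{IEEEproof}

The exact complexity of successive deactivation is therefore
\[
T_d=\sum_{a\in A}\frac1{I_a(\nu)} .
\]
We remark that this is informative even for identifying the best arm without a constraint. For a suboptimal arm $a$ it gives
\[
I_a(\nu)=\min_{\mu(a)\leq x\leq\max_b\mu(b)}\Bigl(\psi(\nu_a,x)+\sum_{b:\,\mu(b)>x}\psi(\nu_b,x)\Bigr).
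\]
An optimal race thus pools the evidence of the better arms, whereas the races in~\cite{evendar}~\cite{kaufmann}~\cite{garivier} compare $a$ with the leader alone. The last theorem compares $T_d$, $T^*$, and $\Lambda$.

\begin{thm}
\label{thm:compare}
Consider the Gaussian model.

(i) In every identification problem, $T_d\leq KT^*$. For every $\epsilon>0$, there are $\delta$-correct algorithms that reactivate the arms at most once and use at most $(1+\epsilon)T^*\ln(1/\delta)$ plays with probability tending to one as $\delta\to0$.

(ii) For the set of all feasible arms ($m=K$), $T_d=T^*$. For the top $m$ arms without a constraint, $T_d\leq2T^*$.

(iii) For the top $m$ feasible arms with $1\leq m<K$, we always have $\Lambda\leq T^*+K$, while
\[
\sup_\theta\frac{T_d}{T^*}\geq\max\{m,K-m\}+1\qquad\text{and}\qquad\sup_\theta\frac{T^*}{\Lambda}\geq2m .
\]
\end{thm}

\begin{IEEEproof}
\textbf{Part (i):} Let $\rho$ be the distance from $\theta$ to the complement of its region. Then $I_a\geq\rho^2/2$ for all $a$, and every $w$ in~(\ref{tstar}) has $\max_aw_a\geq2/\rho^2$. Hence $T_d\leq KT^*$.

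For the second claim, play all arms for $\lceil\sqrt{\ln(1/\delta)}\rceil$ rounds, and let $w$ solve~(\ref{tstar}) at the empirical means. Deactivate each $a$ after $t_a=1+\lceil(1+\epsilon/2)w_a\ln(1/\delta)\rceil$ further rounds, and let $\hat\theta$ be the means of these further samples. Write $\|x\|_t^2=\sum_at_a\|x_a\|^2$. Then $\|\hat\theta-\theta\|_t^2$ is chi-squared with $p$ degrees of freedom. Its $(1-\delta/2)$-quantile is $Q=(2+o(1))\ln(1/\delta)$. If $\{\lambda\mid\|\lambda-\hat\theta\|_t^2\leq Q\}$ lies in one region, return its answer. Otherwise run PR afresh with $\delta/2$. This algorithm is $\delta$-correct.

The first estimate tends to $\theta$ in probability. By the triangle inequality in~(\ref{tstar}), $\sum_aw_a\leq T^*+o(1)$ and $\sum_aw_a\|\lambda_a-\theta_a\|^2\geq2-o(1)$ in probability, uniformly over $\lambda$ outside the region of $\theta$. For these $\lambda$, $\|\lambda-\theta\|_t^2\geq(2+\epsilon-o(1))\ln(1/\delta)$, while $\|\hat\theta-\theta\|_t$ is bounded in probability. So the probability of running PR tends to zero.

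\textbf{Part (ii):} If $m=K$, then $\cP_a=\{c(a)=0\}$, and both complexities equal $\sum_a2/c(a)^2$.

Without a constraint, let $\Delta(a)$ be the distance from $\mu(a)$ to the nearest reward mean on the other side of the cut after rank $m$. Moving $a$ alone shows that $w_a\geq2/\Delta(a)^2$ in~(\ref{tstar}). At a point of $\cP_a$, the mean of $a$ equals both the $m$th and the $(m+1)$th largest mean. So $a$ ties or exchanges order with some arm from the other side, which requires a squared distance of at least $\Delta(a)^2/2$. Hence $1/I_a\leq4/\Delta(a)^2\leq2w_a$.

\textbf{Part (iii):} If $s(a)<1$, moving $a$ alone by a Euclidean distance of at most $\sqrt2s(a)$ leaves $\cD_S$, so $w_a\geq s(a)^{-2}$. Thus $\Lambda\leq\sum_as(a)^{-2}\leq T^*+K$.

Now take the instances of subsection~\ref{sec:issues}. To leave the region of E1, some $c(a)$ must reach zero, so $T^*\leq2/\epsilon^2+2K$. Let $\lambda$ be E1 with $c(m+1)=0$. Arbitrarily near $\lambda$, arms $1,...,m+1$ are feasible with nearly equal rewards, and a small move of any one of them decides whether it is the excluded one. All $m+1$ are pivotal at $\lambda$, so $T_d\geq2(m+1)/\epsilon^2$.

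To leave the region of E2, some $c(a)$ with $a\leq m$ must reach zero or some reward mean must move by at least $1/2$. So $T^*\leq2/\epsilon^2+8K$. Let $\lambda$ be E2 with $c(1)=0$. Arbitrarily near $\lambda$, arms $1,m+1,...,K$ are all infeasible, and a small move of any one of them adds it to the answer. Hence $T_d\geq2(K-m+1)/\epsilon^2$. Letting $\epsilon\to0$ proves the first inequality.

In E3, $\Lambda=\epsilon^{-2}$ for small $\epsilon$. For any $a\leq m$, setting $\mu(a)=0$ and $c(m+1)=0$ leaves the region. Thus $w_a\epsilon^2+w_{m+1}\epsilon^2/m\geq2$, and summing over $a\leq m$ gives $T^*\geq2m/\epsilon^2$.
\end{IEEEproof}

The case $m=K-1$ shows the contrast most plainly, because $L=O(\log K)$ for all $H$. With fixed confidence, the worst-case loss of deactivation is exactly $K$, which is the largest possible in any problem. With a limited budget, the exponent of DAR is always at least of order $1/((T^*+K)\log K)$. On E3 it exceeds the exponent of the best static allocation by a factor of order at least $K/\log K$.

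\section{Concluding Remarks}

The two settings differ in what must be guaranteed on the neighbors of the true instance. With fixed confidence, the error bound $\delta$ applies to them however hard they are, so an arm must stay active as long as it could be pivotal for one of them. With a limited budget, a neighbor on which many arms are hard is allowed a larger error. DAR uses this allowance when it deactivates an arm of large depth. For $m<K$, then, the unequal sampling suggested in~\cite{chang} can gain a factor of order $K$ with fixed confidence, but only a constant factor in the limited-budget guarantee of Theorem~\ref{thm:upper}.

The optimality of DAR is in the minimax sense of~\cite{carpentier}, relative to $\Lambda$. An algorithm tuned to one instance can do better on that instance. The lower bound is proved for Gaussian samples and $H\geq K^{12}$, and we have not determined the best constant. Theorem~\ref{thm:race} is exact on every instance, but it concerns convergence in probability as $\delta\to0$ and not the expected number of plays. The threshold of PR contains a term proportional to $p$, and finding the best race for moderate $\delta$ and many arms remains open.

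\end{document}
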